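# Optimal Bregman kernels for a self-adaptive Tseng method in Banach lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the step-size parameters $\omega,\rho$ in the inertial Halpern–Tseng method of Abass et al. can be, and how much a change of Bregman kernel can help. For each strongly convex kernel $h$ whose gradient is uniformly continuous on bounded sets, and with safeguarded inertia, the threshold between convergence and failure is $\omega(\rho+1/\rho)=1+\alpha(h)$, where $\alpha(h)$ is the symmetry coefficient. Our main result bounds this coefficient by the geometry of the space. On a reflexive space $X$, every strongly coercive Legendre function that is bounded on bounded sets satisfies $\alpha(h)\le\alpha(|t|^p)$. Here $p$ is the supremum of the exponents for which both $X$ and $X^*$ have $p$-uniformly smooth renormings, and the bound is $0$ if $p=1$. The bound is sharp in reflexive Banach lattices. The squared norm attains it in infinite-dimensional Lebesgue spaces and Schatten classes with exponent in $(1,\infty)$.

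## 1 Introduction

Let $X\neq\{0\}$ be a real reflexive Banach space with dual $X^*$. Given a monotone Lipschitz operator $\Phi:X\to X^*$ and a maximal monotone operator $\Psi:X\to2^{X^*}$, the monotone inclusion problem asks for $u\in X$ with
$$0\in(\Phi+\Psi)u.\tag{1.1}$$
We write $\Omega$ for its solution set.

The forward-backward method of Lions and Mercier [9] needs more than monotonicity of $\Phi$. Tseng [17] removed this restriction in Hilbert space by adding a second forward step. Shehu [15] carried Tseng's method to 2-uniformly convex, uniformly smooth spaces, and Sunthrayuth et al. [16] gave Bregman versions that do not use the Lipschitz constant.

Abass et al. [1] added inertia and a Halpern step. From the three points $r_k,s_k,t_k$ of a Tseng iteration, they compute the next step size by
$$\kappa_{k+1}=\min\left\{\kappa_k,\ \frac{\omega\big(\rho\,G_h(s_k,r_k)+\rho^{-1}G_h(s_k,t_k)\big)}{\langle \Phi s_k-\Phi r_k,\ s_k-t_k\rangle}\right\},\tag{1.2}$$
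where $G_h$ is the Bregman distance of a kernel $h$. The factor $\omega$ is also written $\mu$ in [1]. Their analysis uses the range $\omega<\min\{\rho,1/\rho\}$, whatever the kernel.

**Remark 1.1** In [1, (3.12)], $G_h(t_k,s_k)$ is replaced by $G_h(s_k,t_k)$, although Bregman distances are not symmetric. We therefore study both the *printed rule* (1.2) and the *swapped rule*, which has $G_h(t_k,s_k)$ in place of $G_h(s_k,t_k)$.

Asymmetry is measured by the coefficient
$$\alpha(h)=\inf_{x\ne y}\frac{G_h(x,y)}{G_h(y,x)}\in[0,1]$$
of Bauschke, Bolte and Teboulle [3], which also enters the step sizes of Bregman proximal gradient methods [3, 11]. Kindermann [7] proved that it is positive for the $p$-th power of the $L_p$ norm, $1<p<\infty$. Nilsson and Giselsson [10] gave calculus rules for it and computed it for powers of the Euclidean norm. Those results concern given kernels. Since no norm appears in (1.2), it is natural to ask for the best coefficient among *all* kernels on a given space. To our knowledge, this has not been determined even for $\ell_p$.

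Put $\alpha_p=\alpha(|t|^p)$ for $1<p\le2$, and $\alpha_1=0$. Kernels, admissible kernels and the smoothness index $p(X)$ are defined in Section 2. Our contributions are as follows.

(i) For each admissible kernel, with safeguarded inertia, the critical value of $\omega$ is
$$\frac{1+\alpha(h)}{\rho+1/\rho}\quad\text{(printed rule)},\qquad \frac{1+\alpha(h)}{\bar\rho+\alpha(h)/\bar\rho}\quad\text{(swapped rule)},\tag{1.3}$$
where $\bar\rho=\max\{\rho,1/\rho\}$. Below it, the method converges strongly on every solvable problem. Above it, the method fails on a smooth convex minimization problem. The value is independent of $\alpha(h)$ only for the swapped rule with $\rho=1$.

(ii) Every kernel on $X$ satisfies $\alpha(h)\le\alpha_{p(X)}$. No homogeneity or separability is assumed.

(iii) This bound is sharp in reflexive Banach lattices. It is attained by $\frac12\|\cdot\|^2$ in infinite-dimensional $L_p$ spaces and Schatten classes, $1<p<\infty$.

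(iv) On $\ell_p^n$, for $1\le p<r\le2$, the least condition number of an admissible kernel with $\alpha(h)\ge\alpha_r$ has order $n^{2/p-2/r}$, with constants depending only on $r$.

## 2 Preliminaries

We write $p'=p/(p-1)$.

**Definition 2.1** A *kernel* is a strictly convex, Gâteaux differentiable function $h:X\to\mathbb R$ that is bounded on bounded sets and satisfies $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Its Bregman distance is
$$G_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$
A kernel is *admissible* if $\nabla h$ is uniformly continuous on bounded sets and, for some $\varphi>0$, we have $G_h(x,y)\ge\frac\varphi2\|x-y\|^2$ for all $x,y$.

Admissibility corresponds to assumption (R2) of [1]. The conjugate $h^*$ of a kernel is a kernel on $X^*$, and $\nabla h^*=(\nabla h)^{-1}$ (see [4]). Moreover,
$$G_h(x,y)=G_{h^*}(\nabla h(y),\nabla h(x)),\qquad\text{so}\qquad\alpha(h^*)=\alpha(h).\tag{2.1}$$
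If $h$ is admissible, then $\nabla h^*$ is $1/\varphi$-Lipschitz.

By the sum theorem [13], $\Phi+\Psi$ is maximal monotone, so $\Omega$ is closed and convex. For admissible $h$ and $\kappa>0$, the operator $\nabla h+\kappa\Psi$ is maximal monotone and strongly monotone. Its inverse is therefore single-valued and defined on all of $X^*$. If $\Omega\ne\emptyset$, the minimizer $u=\operatorname{Proj}^h_\Omega v$ of $G_h(\cdot,v)$ over $\Omega$ satisfies
$$\langle\nabla h(v)-\nabla h(u),x-u\rangle\le0\qquad(x\in\Omega).\tag{2.2}$$

**Definition 2.2** A norm $|\cdot|$ is *$p$-uniformly smooth* with constant $C$ if
$$|x+y|+|x-y|\le2+C|y|^p\qquad(|x|=1,\ y\in X).$$
Let $p(X)$ be the supremum of those $p\in[1,2]$ for which both $X$ and $X^*$ have equivalent $p$-uniformly smooth norms.

A $p$-uniformly smooth space has type $p$ [8, 1.e.16]. For infinite-dimensional $L_p$ and for the Schatten class $S_p$, $1<p<\infty$, one has $p(X)=\min\{p,p'\}$. If a norm is uniformly smooth and has modulus of convexity of power type 2, then $\frac12\|\cdot\|^2$ is admissible. In $L_p$ and $S_p$ with $1<p\le2$, this holds with $\varphi=p-1$. See [2, 8] for these facts.

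A Banach lattice is *$p$-convex* with constant $M$ if $\|(\sum|x_i|^p)^{1/p}\|\le M(\sum\|x_i\|^p)^{1/p}$ for all finite families. It is *$q$-concave* with constant $M$ if $(\sum\|x_i\|^q)^{1/q}\le M\|(\sum|x_i|^q)^{1/q}\|$.

**Lemma 2.3** ([8, Sections 1.d and 1.f]) *Let $X$ be a Banach lattice.*

(i) *$X$ is $q$-concave if and only if $X^*$ is $q'$-convex, with the same constant. Also, $q$-concavity implies $q_1$-concavity for $q_1>q$, with no larger constant.*

(ii) *If $X$ has type $p_1$, it is $p$-convex for $1<p<p_1$. If it has cotype 2, it is 2-concave.*

(iii) *If $X$ is $p$-convex and $q$-concave, $1<p\le2\le q<\infty$, it has an equivalent lattice norm for which both constants are 1. Any norm with both constants 1 is uniformly smooth and has modulus of convexity of power type $q$.*

**Lemma 2.4** ([14]) *Let $\Delta_k\ge0$, $\psi_k\in(0,1)$, $\sum\psi_k=\infty$ and $\Delta_{k+1}\le(1-\psi_k)\Delta_k+\psi_kZ_k$. Suppose that $\limsup_j Z_{k_j}\le0$ for every subsequence with $\liminf_j(\Delta_{k_j+1}-\Delta_{k_j})\ge0$. Then $\Delta_k\to0$.*

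The scalar coefficient is studied in [7, 10]. We prove the facts that we need. Let $d_p$ be the Bregman distance of $|t|^p$.

**Lemma 2.5** *For $1<p\le2$,*
$$\alpha_p=\min_{0\le\tau\le1}R_p(\tau),\qquad R_p(\tau)=\frac{d_p(-\tau,1)}{d_p(1,-\tau)}=\frac{\tau^p+p\tau+p-1}{1+p\tau^{p-1}+(p-1)\tau^p}.$$
*The minimum is attained at some $\tau_p\in(0,1)$. Moreover, $0<\alpha_p\le p-1$, $\alpha_2=1$, and $p\mapsto\alpha_p$ is continuous on $[1,2]$.*

*Proof* The case $p=2$ is immediate, so let $p<2$. By homogeneity and evenness, it suffices to consider pairs $\{z,1\}$ with $-1\le z<1$. With $m=(1+z)/2\ge0$, Taylor's formula gives
$$d_p(1,z)-d_p(z,1)=2p(p-1)\int_0^{1-m}y\big(|m-y|^{p-2}-(m+y)^{p-2}\big)\,dy\ge0 .$$
Hence $\alpha_p=\inf_z d_p(z,1)/d_p(1,z)$. For $0\le z<1$, the weighted AM–GM inequality gives
$$d_p(z,1)-(p-1)d_p(1,z)=p\big[(2-p)z^p+(p-1)z^{p-1}-z\big]\ge0.$$
Since $R_p(0)=p-1$, the formula follows. The minimum is interior because $R_p(1)=1$ and $R_p(\tau)<p-1$ for small $\tau>0$. Continuity follows from the joint continuity of $R_p(\tau)$ on $(1,2]\times[0,1]$ and the bound $\alpha_p\le p-1$. ∎

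The next lemma is a standard passage from functions to norms (compare [5]). We include the proof to control the constant.

**Lemma 2.6** *Let $H$ be an even kernel with $H(0)=0$, and let $|\cdot|$ be the equivalent norm with unit ball $\{H\le1\}$. Suppose that $1<p\le2$ and*
$$H(x+y)+H(x-y)-2H(x)\le K|y|^p\qquad(|x|=1,\ |y|\le1).$$
*Then $|\cdot|$ is $p$-uniformly smooth with constant $18K+6$.*

*Proof* Let $|x|=1$, so that $H(x)=1$, and put $\xi=\nabla H(x)$. By convexity, $\langle\xi,x\rangle\ge1$ and $x^*=\xi/\langle\xi,x\rangle$ has dual norm 1.

For $|y|\le1/3$, put $\beta=\langle x^*,y\rangle$ and $z_\pm=\pm(y-\beta x)/(1\pm\beta)$. Then
$$x\pm y=(1\pm\beta)(x+z_\pm),\qquad |z_\pm|\le3|y|,\qquad\langle\xi,z_\pm\rangle=0.$$
Thus $H(x-z_\pm)\ge1$, and so $H(x+z_\pm)\le1+9K|y|^p$. Convexity also gives $|w|\le\max\{1,H(w)\}$ for every $w$. Hence $|x+y|+|x-y|\le2+18K|y|^p$.

For $|y|>1/3$, use the triangle inequality and $2|y|\le6|y|^p$. ∎

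## 3 Main result

We treat the printed and swapped rules together by using three weights.

**Assumption 3.1**

(A1) $\Phi$ is monotone and $L$-Lipschitz, $\Psi$ is maximal monotone, and $\Omega\ne\emptyset$.

(A2) $\psi_k\in(0,1)$, $\psi_k\to0$ and $\sum\psi_k=\infty$.

(A3) $a>0$, $b,c\ge0$, $b+c>0$, $\kappa_1>0$ and $\sigma\ge0$.

**Algorithm 3.2** Choose $v,q_0,q_1\in X$. For $k\ge1$, perform the following steps.

*Step 1.* Choose $\sigma_k\in[0,\sigma]$ and compute
$$r_k=\nabla h^*\big(\nabla h(q_k)+\sigma_k(\nabla h(q_k)-\nabla h(q_{k-1}))\big),$$
$$s_k=(\nabla h+\kappa_k\Psi)^{-1}\big(\nabla h(r_k)-\kappa_k\Phi r_k\big).$$

*Step 2.* Compute $t_k=\nabla h^*\big(\nabla h(s_k)-\kappa_k(\Phi s_k-\Phi r_k)\big)$ and
$$\kappa_{k+1}=\min\left\{\kappa_k,\frac{N_k}{\langle\Phi s_k-\Phi r_k,s_k-t_k\rangle}\right\},$$
where $N_k=aG_h(s_k,r_k)+bG_h(s_k,t_k)+cG_h(t_k,s_k)$. If the denominator vanishes, put $\kappa_{k+1}=\kappa_k$.

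*Step 3.* Compute $q_{k+1}=\nabla h^*\big(\psi_k\nabla h(v)+(1-\psi_k)\nabla h(t_k)\big)$.

The printed rule is $(a,b,c)=(\omega\rho,\omega/\rho,0)$, and the swapped rule is $(\omega\rho,0,\omega/\rho)$. For convergence we impose directly the inertial safeguard used in [1, (3.22)]:
$$\sigma_k\|\nabla h(q_k)-\nabla h(q_{k-1})\|=o(\psi_k).\tag{3.1}$$

Define
$$\Theta(\alpha)=\frac{\max\{a+b,c\}+\alpha\min\{a+b,c\}}{1+\alpha}.$$
This function is continuous and nonincreasing on $[0,1]$. For the two rules, the equation $\Theta(\alpha(h))=1$ gives (1.3).

The values of $G_h(x,y)/(G_h(x,y)+G_h(y,x))$ form a set that is symmetric about $1/2$ and has infimum $\alpha(h)/(1+\alpha(h))$. Therefore
$$\Theta(\alpha(h))=\sup_{x\ne y}\frac{(a+b)G_h(x,y)+cG_h(y,x)}{G_h(x,y)+G_h(y,x)}.\tag{3.2}$$
Also, Step 2 gives
$$\kappa_k\langle\Phi s_k-\Phi r_k,s_k-t_k\rangle=G_h(s_k,t_k)+G_h(t_k,s_k)=:D_k.\tag{3.3}$$
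Thus $\kappa_{k+1}=\kappa_k\min\{1,N_k/D_k\}$ whenever $s_k\ne t_k$.

### 3.1 The threshold for a given kernel

**Lemma 3.3** *Let Assumption 3.1 hold, let $h$ be admissible, and suppose that $\Theta(\alpha(h))<1$. Put $E_k=G_h(s_k,r_k)-G_h(s_k,t_k)$. Then $\inf\kappa_k>0$, and there is $c_0>0$ such that, for all large $k$ and all $u\in\Omega$,*
$$G_h(u,t_k)\le G_h(u,r_k)-E_k,\qquad E_k\ge c_0D_k.$$

*Proof* Strong convexity gives $N_k\ge\varphi\sqrt{a(b+c)}\,\|s_k-r_k\|\|s_k-t_k\|$. Hence $\kappa_k\ge\min\{\kappa_1,\varphi\sqrt{a(b+c)}/L\}$. Since $\kappa_k$ is nonincreasing, $\kappa_{k+1}/\kappa_k\to1$. By (3.2) and (3.3),
$$\frac{\kappa_{k+1}}{\kappa_k}D_k\le N_k\le aE_k+\Theta(\alpha(h))D_k .$$
This proves the second inequality.

Steps 1 and 2 show that
$$w_k:=\kappa_k^{-1}\big(\nabla h(r_k)-\nabla h(t_k)\big)\in(\Phi+\Psi)s_k.\tag{3.4}$$
Monotonicity and the definition of $G_h$ now give
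$$0\le\kappa_k\langle w_k,s_k-u\rangle=G_h(u,r_k)-G_h(u,t_k)-E_k.\qquad∎$$

**Theorem 3.4** *Under the hypotheses of Lemma 3.3 and the safeguard (3.1), $q_k$ converges strongly to $\operatorname{Proj}^h_\Omega v$.*

*Proof* We follow the usual Halpern argument, as in [1]. Let $u=\operatorname{Proj}^h_\Omega v$ and $\Delta_k=G_h(u,q_k)$, and let $e_k$ be the left side of (3.1). The function $V(\xi)=G_h(u,\nabla h^*(\xi))$ is convex, with $1/\varphi$-Lipschitz gradient $\nabla h^*(\xi)-u$. Therefore
$$G_h(u,r_k)\le\Delta_k+e_k\|q_k-u\|+\frac{e_k^2}{2\varphi}\le\Delta_k+\varepsilon_k(1+\Delta_k)$$
for some $\varepsilon_k=o(\psi_k)$. By Lemma 3.3 and the convexity of $V$, for large $k$,
$$\Delta_{k+1}\le\psi_kG_h(u,v)+(1-\psi_k)\big(\Delta_k+\varepsilon_k(1+\Delta_k)-E_k\big).\tag{3.5}$$
Once $\varepsilon_k\le\psi_k/2$, the right side is at most $(1-\psi_k/2)\Delta_k+\psi_k(G_h(u,v)+1/2)$. So $\Delta_k$ is bounded. By Lemma 3.3 and strong convexity, the sequences $q_k,r_k,t_k,s_k$ are bounded too.

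Apply the gradient inequality for $V$ at $\nabla h(q_{k+1})$, with comparison point $\psi_k\nabla h(u)+(1-\psi_k)\nabla h(t_k)$. The value of $V$ at this point is at most $(1-\psi_k)G_h(u,t_k)$. For large $k$ we obtain $\Delta_{k+1}\le(1-\psi_k)\Delta_k+\psi_kZ_k$, where
$$Z_k=\frac{\varepsilon_k}{\psi_k}(1+\Delta_k)+\langle\nabla h(v)-\nabla h(u),q_{k+1}-u\rangle .$$

Consider a subsequence along which $\liminf(\Delta_{k+1}-\Delta_k)\ge0$. Along it, (3.5) gives $E_k\to0$, so $D_k\to0$ and $G_h(s_k,r_k)\to0$. Consequently $s_k-t_k$, $s_k-r_k$ and $w_k$ tend to zero in norm. Step 3 gives $q_{k+1}-t_k\to0$.

By (3.4) and maximal monotonicity, every weak cluster point of $q_{k+1}$ along the subsequence lies in $\Omega$. Thus (2.2) gives $\limsup Z_k\le0$ along it. Lemma 2.4 yields $\Delta_k\to0$, and hence $q_k\to u$. ∎

The converse does not need strong convexity.

**Theorem 3.5** *Let $h$ be any kernel, let (A2) and (A3) hold, and suppose that $\Theta(\alpha(h))>1$. There are $v,q_0,q_1$ and a problem satisfying (A1), with $\Psi=0$ and $\Phi$ the gradient of a convex function, with the following property. For every choice of $\sigma_k\in[0,\sigma]$, the sequences $q_k,r_k,s_k,t_k$ all stay a fixed positive distance from $\Omega$ and have no weak cluster point in $\Omega$.*

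*Proof* Choose $x\ne y$ for which the quotient in (3.2) exceeds 1. Put
$$g=\nabla h(y)-\nabla h(x),\qquad\eta(\lambda)=h^*(\nabla h(x)+\lambda g),\qquad z(\lambda)=\nabla h^*(\nabla h(x)+\lambda g).$$
Then $z(0)=x$ and $z(1)=y$, and $\eta'(\lambda)=\langle g,z(\lambda)\rangle$ is continuous and strictly increasing. By (2.1), $G_h(z(\lambda),z(\lambda'))=G_\eta(\lambda',\lambda)$ is jointly continuous.

Let $m=1-\max_k\psi_k>0$ and $M=3+4\sigma$. By continuity, we can choose $0<\delta<1/(2M+2)$ such that
$$s_k=z(\lambda),\quad r_k=z(1+\lambda'),\quad t_k=z(1+\lambda''),\qquad|\lambda|,|\lambda'|,|\lambda''|\le M\delta\tag{3.6}$$
implies $N_k>D_k$, and hence $\kappa_{k+1}=\kappa_k$.

Take a continuous nondecreasing function $F$ on $\mathbb R$ with
$$F(\lambda)=\lambda+\delta\operatorname{sgn}\lambda\quad(m\delta/4\le|\lambda|\le M\delta),\qquad F(\lambda)=1\quad(|\lambda-1|\le M\delta).$$
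Piecewise linear interpolation of $F\circ(\eta')^{-1}$ gives a nondecreasing Lipschitz function $f$ on $\mathbb R$ such that $\tilde F=f\circ\eta'$ satisfies $|\tilde F-F|\le m\delta/8$ on $[-1,2]$. Define
$$\Phi(w)=\kappa_1^{-1}f(\langle g,w\rangle)\,g.$$
This is the Lipschitz gradient of a convex function. Since $\tilde F(-m\delta/4)<0<\tilde F(m\delta/4)$,
$$\emptyset\ne\Omega\subset\{w:\eta'(-m\delta/4)<\langle g,w\rangle<\eta'(m\delta/4)\}.\tag{3.7}$$

Let $v=z(1)$ and $q_0=q_1=z(1+\delta)$. We show by induction that $\kappa_k=\kappa_1$ and $q_k=z(1+\theta_k)$, where
$$m\delta/2\le|\theta_k|\le2\delta,\qquad\theta_k(\theta_k-\theta_{k-1})\ge0 .$$
This holds for $k=1$, with $\theta_0=\theta_1=\delta$. Assume that it holds up to $k$.

First, $r_k=z(1+\lambda')$ with $\lambda'=\theta_k+\sigma_k(\theta_k-\theta_{k-1})$. This number has the sign of $\theta_k$, and $m\delta/2\le|\lambda'|\le(M-1)\delta$.

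Next, $s_k=z(\lambda)$ with $\lambda=1+\lambda'-\tilde F(1+\lambda')$. Since $|\lambda-\lambda'|\le m\delta/8$, the number $\lambda$ also has the sign of $\theta_k$, and $3m\delta/8\le|\lambda|\le M\delta$.

Finally, $t_k=z(1+\lambda'')$ with $1+\lambda''=\lambda-\tilde F(\lambda)+\tilde F(1+\lambda')$. Therefore
$$|\lambda''+\delta\operatorname{sgn}\theta_k|\le\delta/4.$$
So (3.6) holds and the step size is unchanged. The number $\theta_{k+1}=(1-\psi_k)\lambda''$ has the required size, and its sign is opposite to that of $\theta_k$. This completes the induction.

Every iterate is thus of the form $z(\lambda)$ with $|\lambda|\ge3m\delta/8$. By (3.7), the values of $g$ at the iterates stay a fixed positive distance from its values on $\Omega$. Both conclusions follow. ∎

### 3.2 A bound for all kernels

For an even convex function $g$ with $g(0)=0$ and coefficient at least $\alpha>0$, comparing the points $0$ and $z>0$ gives
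$$(1+\alpha)g(z)\le zg'(z)\le(1+1/\alpha)g(z).\tag{3.8}$$
Estimates of this kind are familiar from the regularity theory of the Monge–Ampère equation [6]. They give smoothness exponent $1+\alpha$, which is not sharp, since $1+\alpha_p<p$ for $1<p<2$. We obtain the sharp exponent by comparing points on opposite sides of the origin.

**Lemma 3.6** *Let $1<p\le2$. Let $g:\mathbb R\to\mathbb R$ be even, convex and differentiable, with $g(0)=0$ and $G_g(x,y)\ge\alpha_pG_g(y,x)$ for all $x,y$. Then*
$$g(z)\le\tau_p^{1-p}\,g(2)\,z^p\qquad(0<z\le1).$$
*Consequently, $p\mapsto\alpha_p$ is an increasing bijection from $[1,2]$ onto $[0,1]$.*

*Proof* Write $\tau=\tau_p$ and $\alpha=\alpha_p$. For $z>0$,
$$G_g(-\tau z,z)=g(\tau z)-g(z)+(1+\tau)zg'(z),$$
$$G_g(z,-\tau z)=g(z)-g(\tau z)+(1+\tau)zg'(\tau z).$$
The hypothesis therefore gives
$$g'(z)\ge\alpha g'(\tau z)+\frac{1+\alpha}{1+\tau}\int_\tau^1g'(\lambda z)\,d\lambda.\tag{3.9}$$
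By Lemma 2.5, equality holds for $g(z)=|z|^p$. Hence
$$\nu=\alpha\tau^{p-1}\delta_\tau+\frac{1+\alpha}{1+\tau}\lambda^{p-1}\,d\lambda$$
is a probability measure on $[\tau,1)$, where $\delta_\tau$ is the unit mass at $\tau$. In terms of the continuous nonnegative function $n(z)=g'(z)/z^{p-1}$, inequality (3.9) reads
$$n(z)\ge\int n(\lambda z)\,d\nu(\lambda).\tag{3.10}$$

Fix $z\in(0,1]$, and let $z_0$ be the smallest minimizer of $n$ on $[z,1]$. If $z_0\ge z/\tau$, then $\lambda z_0\in[z,z_0)$ for every $\lambda\in[\tau,1)$. This gives $n(\lambda z_0)>n(z_0)$ for all such $\lambda$, contrary to (3.10). So $z_0<z/\tau$, and
$$g'(z)\le g'(z_0)=z_0^{p-1}n(z_0)\le(z/\tau)^{p-1}g'(1).$$
Since $g(z)\le zg'(z)$ and $g'(1)\le g(2)$, the estimate follows.

The function $|z|^r$ with $1<r<p$ violates this estimate, so $\alpha_r<\alpha_p$. Lemma 2.5 now gives the last assertion. ∎

**Theorem 3.7** *Let $h$ be a kernel on $X$ with $\alpha(h)\ge\alpha_p$, where $1<p\le2$. For each $M>0$, the equivalent norm with unit ball*
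$$\{x:h(x)+h(-x)-2h(0)\le M\}$$
*is $p$-uniformly smooth, with a constant depending only on $p$. Consequently, every kernel on $X$ satisfies*
$$\alpha(h)\le\alpha_{p(X)}.$$

*Proof* Let $H(x)=(h(x)+h(-x)-2h(0))/M$, and let $|\cdot|$ be the stated norm. Since
$$MG_H(x,y)=G_h(x,y)+G_h(-x,-y),$$
we have $\alpha(H)\ge\alpha_p$. Integrating the upper bound in (3.8) along rays gives $H(w)\le3^{1+1/\alpha_p}$ for $|w|\le3$.

For $|x|=|e|=1$, put $g(z)=H(x+ze)+H(x-ze)-2H(x)$. Then
$$G_g(z,z')=G_H(x+ze,x+z'e)+G_H(x-ze,x-z'e),$$
so Lemma 3.6 applies to $g$. Also $g(2)\le2\cdot3^{1+1/\alpha_p}$. Thus the hypothesis of Lemma 2.6 holds with $K=2\cdot3^{1+1/\alpha_p}\tau_p^{1-p}$. This proves the first assertion.

Now let $h$ be any kernel with $\alpha(h)>0$, and choose $p$ with $\alpha_p=\alpha(h)$. By (2.1), the first assertion applies to both $h$ and $h^*$. Hence $p\le p(X)$, which gives $\alpha(h)\le\alpha_{p(X)}$. ∎

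### 3.3 Sharpness

Let $h=\frac12\|\cdot\|^2$ for a smooth norm. For unit vectors $x,y$ with norming functionals $x^*,y^*$, and for $\lambda,\mu\ge0$,
$$G_h(\lambda x,\mu y)=\tfrac12(\lambda-\mu)^2+\lambda\mu\big(1-\langle y^*,x\rangle\big).$$
To prove $\alpha(h)\ge\alpha_p$, it therefore suffices to show that
$$1-\langle y^*,x\rangle\ge\alpha_p\big(1-\langle x^*,y\rangle\big)\qquad(\|x\|=\|y\|=1).\tag{3.11}$$
We do this by reproducing both pairings with two vectors in the unit ball of $\ell_p$. The use of concavification and duality is modelled on Pisier's extrapolation theorem for lattices [12].

**Theorem 3.8** *Let $1<p<2$, and let $X$ be a Banach lattice that is $p$-convex and $p'$-concave, both with constant 1. Then $\alpha(\frac12\|\cdot\|^2)\ge\alpha_p$.*

*Proof* By Lemma 2.3, $X$ is uniformly convex and uniformly smooth. In particular, it is order complete, and $G_h$ is continuous for $h=\frac12\|\cdot\|^2$. By Freudenthal's spectral theorem, any two vectors can be approximated from a sublattice spanned by finitely many disjoint positive vectors.

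It therefore suffices to prove (3.11) when $X=\mathbb R^n$ with the coordinate order and $x,y$ have no zero coordinates. Changing the sign of one coordinate and using strict convexity shows that $x_ix_i^*>0$ and $y_iy_i^*>0$ for all $i$. Products and powers of vectors will be taken coordinatewise.

We use the following observation twice. Suppose that a lattice norm on $\mathbb R^n$ is $m$-convex with constant 1, and that $u$ is a strictly positive unit vector with norming functional $u^*$. Then
$$\sum_iu_i^*u_i^{1-m}w_i^m\le\|w\|^m\qquad(w\ge0).\tag{3.12}$$
Indeed, $\langle u^*,(u^m+\varepsilon w^m)^{1/m}\rangle\le(1+\varepsilon\|w\|^m)^{1/m}$ for $\varepsilon\ge0$, with equality at $0$. Taking right derivatives at $0$ gives (3.12).

Define $\|w\|_Y=\||w|^{1/p}\|^p$. This is a lattice norm by $p$-convexity, and it is $(p'/p)$-concave with constant 1. Hence $Y^*$ is $m$-convex with constant 1, where
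$$m=(p'/p)'=\frac1{2-p}.$$
Put $U=|x^*||x|^{1-p}$ and $W=|y^*||y|^{1-p}$. By (3.12) in $X$, with exponent $p$, both lie in the unit ball of $Y^*$. Since $\langle U,|x|^p\rangle=1=\||x|^p\|_Y$, the strictly positive vector $U$ has norm 1 and is normed by $|x|^p$. Now (3.12) in $Y^*$ gives
$$\sum_i|x_i|^pU_i^{1-m}W_i^m\le1.\tag{3.13}$$

Let $A_i=|x_iy_i^*|$, $B_i=|x_i^*y_i|$ and $\epsilon_i=\operatorname{sgn}(x_iy_i)$. Define $f_i,g_i>0$ by
$$f_ig_i^{p-1}=A_i,\qquad f_i^{p-1}g_i=B_i.$$
Solving these equations and using $1-m=(1-p)m$, we find
$$f_i^p=(A_iB_i^{1-p})^m=|x_i|^pU_i^{1-m}W_i^m.$$
Thus $\sum f_i^p\le1$ by (3.13). Interchanging $x$ and $y$ gives $\sum g_i^p\le1$.

The scalar inequality $d_p(\epsilon_if_i,g_i)\ge\alpha_pd_p(g_i,\epsilon_if_i)$ reads
$$p\,\epsilon_i(A_i-\alpha_pB_i)\le\big(1-(p-1)\alpha_p\big)f_i^p+(p-1-\alpha_p)g_i^p .$$
The two coefficients on the right are nonnegative by Lemma 2.5, and their sum is $p(1-\alpha_p)$. Summing over $i$ gives $\langle y^*,x\rangle-\alpha_p\langle x^*,y\rangle\le1-\alpha_p$, which is (3.11). ∎

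**Theorem 3.9** *Let $X$ be reflexive.*

(i) *If $X$ is a Banach lattice, the supremum of $\alpha(h)$ over all kernels is $\alpha_{p(X)}$. If this lattice carries an admissible kernel, the supremum over admissible kernels is the same.*

(ii) *If $X$ is an infinite-dimensional $L_p$ space or $S_p$, $1<p<\infty$, the supremum over all kernels is $\alpha_{\min\{p,p'\}}$, and $\frac12\|\cdot\|^2$ attains it.*

*Proof* The upper bounds are Theorem 3.7.

(i) We may assume that $p(X)>1$. Let $1<p<p(X)$. Both $X$ and $X^*$ have type greater than $p$, so $X$ is $p$-convex and $p'$-concave by Lemma 2.3. Renorm $X$ so that both constants are 1, apply Theorem 3.8, and let $p\uparrow p(X)$.

Suppose that $X$ carries an admissible kernel $h_0$. The function $h_0^*(\xi)+h_0^*(-\xi)-2h_0^*(0)$ has a Lipschitz gradient, so Lemma 2.6 gives a 2-uniformly smooth renorming of $X^*$. Thus $X^*$ has type 2, so $X$ has cotype 2 and is 2-concave. We can then choose the new norm to be $p$-convex and 2-concave with constants 1. This norm is also $p'$-concave with constant 1, and half its square is admissible by Lemma 2.3(iii).

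(ii) The case $p=2$ is clear, and by (2.1) we may assume that $p<2$. Theorem 3.8 applies directly to $L_p$.

For $S_p$ we use the spectral expansion behind Klein's inequality. Let $H(A)=\operatorname{tr}|A|^p$. For self-adjoint matrices $A,B$ with orthonormal eigenbases $(a_i),(b_j)$ and eigenvalues $(\lambda_i),(\mu_j)$,
$$G_H(A,B)=\sum_{i,j}|\langle a_i,b_j\rangle|^2d_p(\lambda_i,\mu_j)\ge\alpha_pG_H(B,A).$$
The real-linear map $A\mapsto\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$ multiplies $H$ by 2. So the inequality holds for all matrices and, by density, on $S_p$. On the unit sphere, $G_H(x,y)=p(1-\langle y^*,x\rangle)$. This proves (3.11). ∎

Combining Theorems 3.4, 3.5, 3.7 and 3.9 with the continuity and monotonicity of $\Theta$ gives the limit of the method.

**Corollary 3.10** *Let $X$ be reflexive, and let (A2) and (A3) hold.*

(i) *If $\Theta(\alpha_{p(X)})>1$, then for every kernel, Algorithm 3.2 fails on some problem in the sense of Theorem 3.5.*

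(ii) *Let $X$ be a Banach lattice carrying an admissible kernel, or $S_p$ with $1<p\le2$. If $\Theta(\alpha_{p(X)})<1$, there is an admissible kernel for which Algorithm 3.2, with (3.1), converges strongly to a solution of every problem satisfying (A1).*

*For the printed rule, the two cases are separated by $\omega(\rho+1/\rho)=1+\alpha_{p(X)}$.*

In finite dimensions a quadratic kernel has coefficient 1, but it may be badly conditioned. For an admissible kernel with best strong convexity constant $\varphi$, put
$$\operatorname{cond}(h)=\varphi^{-1}\sup_{\|x\|\le1}\big(h(x)+h(-x)-2h(0)\big).$$

**Corollary 3.11** *Let $1\le p<r\le2$. There is $c_r>0$, depending only on $r$, such that*
$$c_r\,n^{2/p-2/r}\le\inf\{\operatorname{cond}(h):h\text{ admissible on }\ell_p^n,\ \alpha(h)\ge\alpha_r\}\le\frac{n^{2/p-2/r}}{r-1}.$$

*Proof* For the upper bound, take $h=\frac12\|\cdot\|_r^2$. Then $\alpha(h)\ge\alpha_r$, by Theorem 3.8 if $r<2$ and trivially if $r=2$. Also $\varphi\ge(r-1)n^{2/r-2/p}$ and $\|x\|_r\le\|x\|_p$.

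For the lower bound, apply Theorem 3.7 with $M=\varphi\operatorname{cond}(h)$. It gives an $r$-uniformly smooth norm, with constant $C=C(r)$, such that
$$|x|\le\|x\|_p\le\sqrt{\operatorname{cond}(h)}\,|x|.$$
For $w\neq0$ and each coordinate vector $e_i$, one of the two signs gives $|w\pm e_i|\le|w|+C|w|^{1-r}$. Choose signs successively in this way. Every step increases the norm by at most 1, and a step starting from $|w|\ge n^{1/r}$ increases it by at most $Cn^{1/r-1}$. Hence
$$n^{1/p}=\Big\|\sum_i\pm e_i\Big\|_p\le\sqrt{\operatorname{cond}(h)}\,(2+C)\,n^{1/r}.\qquad∎$$

## 4 Numerical examples

**Example 4.1** Let $X$ be an infinite-dimensional $L_p$ space. The table gives the largest critical value of $\omega$ over all admissible kernels, computed from (1.3) and Lemma 2.5 and rounded to three decimals.

| $p$ | $\alpha_p$ | Printed rule, $\rho=1$ | Printed rule, $\rho=0.4$ | Swapped rule, $\rho=0.4$ |
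|---|---|---|---|---|
| $2$ | $1$ | $1$ | $0.690$ | $0.690$ |
| $3/2$ | $0.435$ | $0.718$ | $0.495$ | $0.537$ |
| $4/3$ | $2-\sqrt3$ | $0.634$ | $0.437$ | $0.486$ |

The analysis in [1] uses $\omega<1$ for $\rho=1$ and $\omega<0.4$ for $\rho=0.4$. For the printed rule, the first range is too large in both non-Hilbert rows. The second range can be enlarged in every row.

**Example 4.2** The experiment in $\ell_3$ in [1] takes $\omega=0.5$ and $\rho=0.4$, so that $\omega(\rho+1/\rho)=1.45$. We have $p(\ell_3)=3/2$ and
$$1+\alpha_{3/2}\le1+R_{3/2}(1/25)=1+\frac{71}{163}<1.45.$$
With these parameters, the printed rule therefore fails on some smooth convex problem for every kernel on $\ell_3$. The same parameters are safe in Hilbert space with the quadratic kernel. This says nothing about the particular test problem in [1].

**Example 4.3** Let $X=\ell_p^2$ with $1<p<2$, and let $h=\frac12\|\cdot\|_p^2$. This kernel is admissible, and its gradient is weakly sequentially continuous. For $x=(1,0)$ and $y=(1,\varepsilon)$,
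$$G_h(x,y)/G_h(y,x)\to p-1\qquad(\varepsilon\downarrow0).$$
Hence Theorem 3.5 applies to the printed rule with $\rho=1$ and $p/2<\omega<1$. Thus [1, Theorem 3.7] needs an additional parameter restriction even in the plane.

## 5 Conclusions

For admissible kernels and safeguarded inertia, the symmetry coefficient determines the parameter threshold of the self-adaptive Tseng method, with either order of the arguments in the last term of the rule. No kernel on a reflexive space $X$ has coefficient above $\alpha_{p(X)}$. This bound is exact for reflexive Banach lattices and for $S_p$, $1<p<\infty$. We have not decided whether it is exact in every reflexive space, or whether the method converges at the critical parameter value itself.

## References

1. Abass, H., et al.: Fixed Point Theory Algorithms Sci. Eng. **2023**, Article 17 (2023). doi:10.1186/s13663-023-00753-y
2. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
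3. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)
4. Bauschke, H.H., Borwein, J.M., Combettes, P.L.: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. Commun. Contemp. Math. **3**, 615–647 (2001)
5. Borwein, J., Guirao, A.J., Hájek, P., Vanderwerff, J.: Uniformly convex functions on Banach spaces. Proc. Am. Math. Soc. **137**, 1081–1091 (2009)
6. Forzani, L., Maldonado, D.: Properties of the solutions to the Monge–Ampère equation. Nonlinear Anal. **57**, 815–829 (2004)
7. Kindermann, S.: A note on the approximate symmetry of Bregman distances. arXiv:1808.06790
8. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces II: Function Spaces. Springer, Berlin (1979)
9. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
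10. Nilsson, M., Giselsson, P.: The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296
11. Ou, H., Latafat, P., Themelis, A.: Linesearch-free adaptive Bregman proximal gradient for convex minimization under local relative smoothness. arXiv:2508.01353
12. Pisier, G.: Some applications of the complex interpolation method to Banach lattices. J. Anal. Math. **35**, 264–281 (1979)
13. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
14. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
15. Shehu, Y.: Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces. Results Math. **74**, 138 (2019)
16. Sunthrayuth, P., Pholasa, N., Cholamjiak, P.: Mann-type algorithms for solving the monotone inclusion problem and the fixed point problem in reflexive Banach spaces. Ric. Mat. **72**, 63–90 (2023)
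17. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
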